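\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\Sm}{\mathcal S}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks

\begin{document}
\title{Nesterov acceleration over probability measures without convexity:\\
sharp local rates for two-layer ReLU networks\\ and kernel discrepancies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geodesic convexity underlies the theory of Nesterov acceleration over probability measures, but it fails in neural network training and in kernel distribution matching. We prove acceleration for two such problems: the population loss of a two-layer ReLU network with uniform inputs on $\mathbb S^d$, and Sobolev kernel discrepancies of order $s>1+d/2$ on the torus. The network corresponds to $s=(d+3)/2$. The algorithm is the phase-space Nesterov iteration, restarted at doubling times. The results are local: the initial error is measured against a smooth reference distribution, has Sobolev regularity $\gamma>2s-1$, and is small. For the network, every even target of this regularity is covered once the initialization is scaled by a constant independent of width and accuracy.

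The loss after $k$ steps is $O(k^{-2\gamma/(s-1)})$. This exponent is twice that of gradient descent, and at the same step size no momentum coefficients in $[0,1]$ improve it. With $N$ independently sampled particles, the additional error is of order $N^{-1}k^{-(2s-d)/(s-1)}$ in probability, up to a horizon polynomial in $N$. The iteration therefore drives the loss below the Monte Carlo rate. With equidistributed initial particles and $\gamma\ge2s$, it reaches the optimal order $N^{-2s/d}$.
\end{abstract}

\section{Introduction}

Two of the main reasons to optimize over probability measures are the training of wide two-layer networks \cite{CB,MMN} and the fitting of a distribution in a kernel discrepancy \cite{AKSG}. In both cases one minimizes
\begin{equation}\label{eq:F}
F[\rho]=\frac12\|g_\rho-f\|_{L^2}^2,\qquad g_\rho(x)=\int\sigma(x,z)\,d\rho(z),
\end{equation}
where $f$ is a target function and $\sigma(\cdot,z)$ is the feature with parameter $z$.

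For smooth convex problems in Euclidean space, Nesterov's method needs about $k$ steps to reach the guarantee that gradient descent reaches in $k^2$ steps. Chen, Li, Tse and Wright \cite{CLTW} brought momentum to probability measures through a Hamiltonian flow on phase space. Tang, Li and Gangbo \cite{TLG} turned this flow into an iteration that runs on particles. By lifting it to a Hilbert space, they proved the Euclidean rates for smooth geodesically convex functionals. Acceleration is also known for other geodesically convex problems, including free energies with entropy \cite{PRSB,Mon,UFFFI,Nyl}.

The experiments in \cite{TLG} show a large gain over gradient descent for ReLU networks, and these lie outside the theorems there. Under the hypotheses of \cite{TLG} the lifted functional is convex. Such a functional is monotone in the convex order \cite{DFN}, so a single Dirac mass does as well as any measure. A network that needs more than one neuron is therefore excluded. We address the following question.

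\begin{center}
\emph{Does the phase-space Nesterov iteration provably accelerate the nonconvex problem \eqref{eq:F},\\ and how accurate is it with finitely many particles?}
\end{center}

The closest result concerns the gradient flow. Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} proved local convergence, in continuous time and with infinitely many particles, for features that smooth by $s>1$ derivatives. On the torus their rate is $t^{-\gamma/(s-1)}$ for an initial residual in $H^\gamma$. For ReLU networks they obtain $t^{-(\gamma-1)/(s-1)}$ for targets in $H^\gamma$, in odd dimension and with nonnegative outer weights. They leave outer weights of both signs open \cite[Remark 1.8]{CCCF}. Glasgow and Bruna \cite{GB} showed, for smooth activations, that fast enough decay of the mean-field loss keeps the finite-width error at the Monte Carlo order $1/N$.

For momentum, a doubled exponent is classical in linear ill-posed problems \cite{Neu}, and Nesterov's method has been analyzed for nonlinear ones under local convexity \cite{HR}. A linearized Fourier analysis of momentum for kernel-driven particles appears in \cite{BHWW}. To pass from the linearization to the actual iteration, one has to overcome three obstacles.
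\begin{itemize}
\item \textbf{No spectral gap.} The Hessian of the lifted loss is a compact positive operator plus an indefinite term, and the first does not dominate the second.
\item \textbf{A moving linearization.} The eigenvalues that matter at step $k$ have size $k^{-2}$, while the particles travel a fixed distance. We keep the initialization scale fixed, so this distance does not vanish as it does in the lazy limit \cite{COB}.
\item \textbf{Singular iterates.} Empirical measures have no density, so estimates that propagate the smoothness of $\rho$ do not apply to them.
\end{itemize}
We deal with all three by lifting the iteration to a scale of Sobolev spaces and following the error frequency by frequency.

\subsection{Main Contributions}

All results concern the two models of Section~\ref{sec:models}, with exact gradients of \eqref{eq:F} and data close to a smooth reference distribution. The explicit rates require $\gamma>2s-1$.
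\begin{enumerate}
\item \textbf{Acceleration Without Convexity.} After $k$ restarted Nesterov steps, the residual is controlled by the part of the initial error above frequency $k^{1/(s-1)}$ (Theorem~\ref{thm:main}). This gives $F[\rho_k]=O(k^{-2\gamma/(s-1)})$ (Theorem~\ref{thm:measure}). The result covers ReLU networks in every dimension, with both layers trained and outer weights of both signs.
\item \textbf{A Particle Error That Decreases.} The comparison in \cite{TLG} bounds the Wasserstein distance to the mean-field iterates by a quantity that grows exponentially in $k$. We estimate the loss of the particle system directly and find that the sampling error decays in $k$, up to a polynomial horizon. From equidistributed particles, and for $\gamma\ge2s$, the loss reaches $O(N^{-2s/d})$ (Theorem~\ref{thm:particle}).
\item \textbf{Matching Lower Bounds.} For each small initial error with a power-law spectrum, the exponents of the restarted method and of gradient descent are exactly $2\gamma/(s-1)$ and $\gamma/(s-1)$. No momentum coefficients in $[0,1]$ do better in the worst case. Apart from linear ReLU targets, no $N$-particle measure improves the order $N^{-2s/d}$ (Theorem~\ref{thm:sharp}).
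\end{enumerate}

Section~\ref{sec:background} introduces the models and the lifting. Section~\ref{sec:main} states the algorithm and proves the theorems. Section~\ref{sec:examples} spells out the rates in each model and lists what remains open.

\section{Background}\label{sec:background}

Section~\ref{sec:agd} collects facts about Nesterov's method on quadratics. Section~\ref{sec:models} defines the two models, and Section~\ref{sec:lift} gives the calculus of their lifts.

\subsection{Accelerated Gradient Descent}\label{sec:agd}

Let $E$ be a convex function on a Hilbert space with $\eta^{-1}$-Lipschitz gradient, and consider
\begin{equation}\label{eq:nes}
y_n=x_n+b_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n-\eta\nabla E(y_n),\qquad x_{-1}=x_0 .
\end{equation}
For arbitrary $x_n$ and $y_n$, one step satisfies \cite[Lemma 2.3]{BT}
\begin{equation}\label{eq:energy}
2E(x_{n+1})+\eta^{-1}\|x_{n+1}-x_n\|^2\le 2E(x_n)+\eta^{-1}\|y_n-x_n\|^2 .
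\end{equation}
Nesterov's coefficients are
\begin{equation}\label{eq:coef}
b_0=0,\qquad b_{n+1}=\frac{\kappa_n-1}{\kappa_{n+1}},\qquad \kappa_0=1,\qquad \kappa_{n+1}=\frac{1+\sqrt{1+4\kappa_n^2}}2 .
\end{equation}
They lie in $[0,1]$ and give $E(x_n)-E(x^*)\le 2\|x_0-x^*\|^2/(\eta n^2)$ for any minimizer $x^*$ \cite[Theorem 4.4]{BT}.

\begin{definition}[Epoch]
A \emph{momentum epoch} of size $T$ consists of $T$ steps of \eqref{eq:nes} with $b_n\in[0,1]$. It is a \emph{Nesterov epoch} if the coefficients are \eqref{eq:coef}. A \emph{gradient epoch} of size $T$ consists of $T^2$ steps with $b_n=0$.
\end{definition}

On $E(x)=\frac12\|r+Jx\|^2$, an epoch multiplies the residual by a polynomial $R_T(\eta JJ^*)$. For Nesterov epochs and gradient epochs,
\begin{equation}\label{eq:poly}
|R_T(t)|\le\min\Big\{1,\frac2{T\sqrt t}\Big\},\qquad |R_T'(t)|\le2T^2\quad(0\le t\le1),\qquad R_T(1)=0 .
\end{equation}
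For a gradient epoch this is clear from $R_T(t)=(1-t)^{T^2}$. For a Nesterov epoch, the first bound follows from \eqref{eq:energy} and the convergence rate, applied to $E(x)=tx^2/(2\eta)$. The second is Markov's inequality for polynomials of degree $T$. The last step contributes the factor $1-t$.

The next statement lets us change the operator inside $R_T$ at a cost that is uniform in $T$.

\begin{proposition}\label{prop:filter}
For every $\varepsilon>0$ there is $\theta>0$, independent of $T$, with the following property. If $R_T$ satisfies \eqref{eq:poly}, and $0\le\A,\A'\le1$ are self-adjoint operators with
\[
|\langle(\A-\A')r,r\rangle|\le\theta\big(\langle\A'r,r\rangle+T^{-2}\|r\|^2\big)\quad\text{for all }r,
\]
then $\|R_T(\A)-R_T(\A')\|\le\varepsilon$.
\end{proposition}

\begin{proof}
Put $U=(1+T^2\A)^{-1}$ and $U'=(1+T^2\A')^{-1}$. Inversion reverses the operator order, so $(1+\theta)^{-1}U'\le U\le(1-\theta)^{-1}U'$ and $\|U-U'\|\le\theta/(1-\theta)$. Write $R_T(\A)=h_T(U)$, where $h_T(u)=R_T((1-u)/(uT^2))$ on $[(1+T^2)^{-1},1]$ and $h_T=0$ on the rest of $[0,1]$.

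By \eqref{eq:poly}, $h_T$ is continuous, $|h_T(u)|\le\min\{1,2\sqrt{u/(1-u)}\}$, and $|h_T'(u)|\le2u^{-2}$ almost everywhere. These functions are thus bounded and equicontinuous. Hence there is a finite set of polynomials such that each $h_T$ is uniformly within $\varepsilon/3$ of one of them. It follows that $\|h_T(U)-h_T(U')\|\le2\varepsilon/3+C_\varepsilon\|U-U'\|$.
\end{proof}

\subsection{Two Nonconvex Functionals}\label{sec:models}

Each model has an input manifold $M$ with normalized volume, a set $\Omega$ of initial parameters, and a smooth \emph{reference distribution} $\pi$ on $\Omega$. It also has a closed subspace $\V\subset L^2(M)$ that contains every feature. We always assume $f\in\V$, since the orthogonal component of $f$ only adds a constant to $F$.

\medskip\noindent\textbf{ReLU model.} Here $M=\mathbb S^d$ with $d\ge1$, and
\[
z=(a,w)\in\R\times\R^{d+1},\qquad \sigma(x,z)=a\,(w\cdot x)_+,\qquad s=\frac{d+3}2 .
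\]
The reference $\pi$ is uniform on $\Omega=\{\pm1\}\times\mathbb S^d$, so $g_\pi=0$. The space $\V$ consists of the sums of an even function and a linear function. Put $\Sm u(w)=\int(w\cdot x)_+u(x)\,dx$. On spherical harmonics of degree $n$, this operator vanishes for odd $n\ge3$. Otherwise it has a nonzero eigenvalue of size comparable to $(1+n)^{-s}$ \cite[Appendix D]{Bach}.

\medskip\noindent\textbf{Kernel model.} Here $M=\Omega=\mathbb T^d$ and $\sigma(x,z)=\psi(x-z)$. The function $\psi$ is real, even and of mean zero, with $|\hat\psi(n)|\asymp|n|^{-s}$ for $n\neq0$ and some $s>1+d/2$. The reference $\pi$ is any smooth positive probability density, $\V$ is the space of mean-zero functions, and $\Sm u=\psi*u$. If $f=g_\nu$, then $2F[\rho]$ is the squared discrepancy between $\rho$ and $\nu$ for the kernel $\psi*\psi$.

\medskip
In both models we write
\[
p=s-1>d/2 .
\]
On $M$ and on each component of $\Omega$, let $D=(1-\Delta)^{1/2}$, $\|u\|_a=\|D^au\|_{L^2}$ and $\|u\|=\|u\|_0$. The symbol $\|u\|_\infty$ denotes the supremum norm. We identify functions with densities, and we use the frequency projections
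\[
Q_\lambda=\mathbf 1_{[\lambda,\infty)}(D),\qquad P_\lambda=1-Q_\lambda,\qquad\lambda\ge1 .
\]
Writing $\min\{D,\lambda\}^a$ and $\max\{D,\lambda\}$ as integrals of the $Q_t$ gives, for $a>0$,
\begin{equation}\label{eq:layer}
\|P_\lambda u\|_a\le\|u\|+a\int_1^\lambda t^{a-1}\|Q_tu\|\,dt,\qquad
\|u\|_1\le\lambda\|u\|+\int_\lambda^\infty\|Q_tu\|\,dt .
\end{equation}
In particular, if $\|Q_tu\|\le h(t)$ for all $t\ge1$ and $t^bh(t)$ is nondecreasing for some $0\le b<a$, then
\begin{equation}\label{eq:low}
\|P_\lambda u\|_a\le C_{a,b}\,\lambda^ah(\lambda).
\end{equation}

The Wasserstein gradient of \eqref{eq:F} is $\nabla_{W_2}F[\rho]=\nabla\Psi_r$, where $r=g_\rho-f$ and
\[
\Psi_r(z)=\int_M\sigma(x,z)r(x)\,dx=\chi(z)\,(\Sm r)(\omega(z)).
\]
In the ReLU model $\chi(z)=a|w|$ and $\omega(z)=w/|w|$. In the kernel model $\chi=1$ and $\omega(z)=z$.

Define the reference operator $\A_0$ on $\V$ by $\langle\A_0r,r\rangle=\int|\nabla\Psi_r|^2d\pi$. It equals $\Sm(2-\Delta)\Sm$ in the ReLU model and $-\Sm\operatorname{div}(\pi\nabla\Sm\,\cdot)$ in the kernel model. By the eigenvalue bounds and elliptic regularity, it is an isomorphism from $\V\cap H^a$ onto $\V\cap H^{a+2p}$ for each $a\ge0$. Using also the Poincar\'e inequality on the torus, we get for $r\in\V$ and integers $\ell\ge1$
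\begin{equation}\label{eq:elliptic}
\langle\A_0r,r\rangle\ge c\|r\|_{-p}^2,\qquad\|\A_0^{-\ell}r\|\le C_\ell\|r\|_{2p\ell}.
\end{equation}

\subsection{Lifting to a Scale of Hilbert Spaces}\label{sec:lift}

Let $\rho_0$ be any probability measure on $\Omega$, and write $\|\cdot\|_{\rho_0}$ for the norm of $L^2(\rho_0)$. As in \cite{TLG}, we represent measures as pushforwards $(\id+\xi)_\#\rho_0$. We keep the displacement $\xi$ defined on all of $\Omega$, even when $\rho_0$ is discrete, so that it has Sobolev norms. For a finite signed measure $u$ on $\Omega$, put
\[
G(\xi,u)=\int_\Omega\sigma(\cdot,z+\xi(z))\,du(z),\qquad r(\xi)=G(\xi,\rho_0)-f .
\]
The Jacobian $J(\xi):L^2(\rho_0)\to\V$ of the residual $r(\xi)$ has the adjoint
\[
(J(\xi)^*r)(z)=\nabla\Psi_r(z+\xi(z)).
\]
This formula also defines a vector field on all of $\Omega$.

We call $\xi$ \emph{admissible} if $\|\xi\|_s\le c_0$, where $c_0$ is a small constant of the model. Admissible fields are small in $C^1$. They form a convex set, which each $P_\lambda$ preserves. On this set $\|J(\xi)\|^2\le L$, where $L=\|\nabla\psi\|^2$ in the kernel model and $L=1$ in the ReLU model. The latter holds because $\|\nabla_z\sigma(\cdot,z)\|^2=\frac{|w|^2}{2(d+1)}+\frac{a^2}2\le\frac34$ on $\Omega$.

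\begin{proposition}[Calculus of the lift]\label{prop:calculus}
Let $\xi,\xi'$ be admissible and let $q\ge s$ be an integer. Then
\begin{align}
\|J(\xi)^*r\|_a&\le C\|r\|_{a-p}\qquad(0\le a\le s),\label{c:a}\\
\|G(\xi,u)\|&\le C\|u\|_{-s},\label{c:b}\\
|J(\xi)^*r-J(\xi')^*r|&\le C\|r\|_1\,|\xi-\xi'|\qquad\text{pointwise on }\Omega,\label{c:c}\\
\|G(\xi,u)-G(\xi',u)\|_p&\le C\|u\|_\infty\|\xi-\xi'\|,\label{c:d}\\
\|J(\xi)^*r\|_q&\le C\big(\|r\|_{q-p}+\|r\|_1\|\xi\|_q\big),\label{c:e}\\
\|G(\xi,\pi+u)-g_\pi\|_{q+p}&\le C\big(\|u\|_{q-1}+(1+\|u\|_\infty)\|\xi\|_q\big),\label{c:f}\\
\Big|\int|J(\xi)^*r|^2d\pi-\langle\A_0r,r\rangle\Big|&\le C\|\xi\|_s\|r\|_{-p}^2\qquad(r\in\V).\label{c:g}
\end{align}
\end{proposition}

\begin{proof}
We work on one component of $\Omega$, identified with $M$. The map $\Phi=\omega\circ(\id+\xi)$ is a diffeomorphism close to the identity in $H^s$. The field $J(\xi)^*r$ is a finite sum of terms $\Gamma(\id+\xi)\,h\circ\Phi$. Here $\Gamma$ is smooth and $h$ is a derivative of $\Sm r$ of order at most one, so $\|h\|_a\le C\|r\|_{a-p}$.

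Since $s>1+d/2$, the space $H^s$ is an algebra that is stable under smooth functions. Moreover, composition with diffeomorphisms in a small $H^s$ neighborhood of the identity is uniformly bounded on $H^s$ \cite{IKT}. Thus $h\mapsto\Gamma(\id+\xi)\,h\circ\Phi$ is bounded on $H^s$. It is bounded on $L^2$ by a change of variables, and interpolation gives \eqref{c:a}. In the same way $\|\Psi_r\circ(\id+\xi)\|_s\le C\|r\|$, which gives \eqref{c:b} by duality.

The embedding $H^{s+1}\subset C^2$ gives \eqref{c:c}. For \eqref{c:d}, test against $r$, integrate along the segment from $\xi'$ to $\xi$, and use \eqref{c:a} with $a=0$. For \eqref{c:g}, change variables by $\Phi$. The integral becomes a quadratic form in the functions $h$, whose coefficients differ uniformly by $O(\|\xi\|_{C^1})$ from those at $\xi=0$.

The last two estimates use the Moser product inequality \cite[Chapter 13, \S3]{Tay}: if $i_0+\dots+i_l\le n$, then
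\[
\Big\|\prod_\alpha\nabla^{i_\alpha}u_\alpha\Big\|\le C\sum_\alpha\|u_\alpha\|_n\prod_{\alpha'\ne\alpha}\|u_{\alpha'}\|_\infty .
\]
It follows from the H\"older and Gagliardo--Nirenberg inequalities, so it remains true when a factor is composed with $\Phi$. A derivative of order at most $q$ of $\Gamma(\id+\xi)\,h\circ\Phi$ is a sum of bounded multiples of
\[
(\nabla^{i_0}h)\circ\Phi\ \prod_{\alpha\ge1}\nabla^{i_\alpha}(\nabla\xi),\qquad(i_0-1)_++\sum_{\alpha\ge1} i_\alpha\le q-1 .
\]
Its norm is therefore at most $C(\|h\|_q+\|h\|_{C^1}\|\xi\|_q)$. This proves \eqref{c:e}.

Finally, $G(\xi,u)$ is $\Sm$ applied to the density $[\chi(\id+\xi)u/\operatorname{Jac}\Phi]\circ\Phi^{-1}$. After composition with $\Phi$, the derivatives of this density up to order $q-1$ are sums of terms
\[
\Gamma(z,\xi,\nabla\xi)\,\nabla^{i_0}u\prod_{\alpha\ge1}\nabla^{i_\alpha}(\nabla\xi),\qquad\sum_{\alpha\ge0} i_\alpha\le q-1 .
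\]
Hence $\|G(\xi,u)\|_{q+p}\le C(\|u\|_{q-1}+\|u\|_\infty\|\xi\|_q)$. Now replace $u$ by the smooth function $\pi$ and subtract the density at $\xi=0$. The terms containing a higher derivative of $\xi$ are $O(\|\xi\|_q)$. The others add up to a smooth function of $(z,\xi,\nabla\xi)$ that vanishes at $(z,0,0)$, so they are $O(\|\xi\|_1)$. This proves \eqref{c:f}.
\end{proof}

\section{Main Results}\label{sec:main}

Section~\ref{sec:algo} defines the iteration and Section~\ref{sec:conv} analyzes it. We fix one of the two models and a step size $0<\eta\le1/L$. Constants $c,C$ depend only on the model (including $d$ and $\pi$), on $\eta$, and on the exponent $\gamma$ below.

\subsection{Algorithms}\label{sec:algo}

\noindent\textbf{Nesterov Iteration Over Measures.} We use the phase-space scheme of \cite{TLG}, with the velocity rescaled and the index shifted. Start from $\mu_0=\rho_0\otimes\delta_0$. Let $\hat\rho_k$ be the law of $z+\beta_kv$ under $\mu_k$, and let $\mu_{k+1}$ be the image of $\mu_k$ under
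\begin{equation}\label{eq:algo}
(z,v)\mapsto(z+v^+,v^+),\qquad v^+=\beta_kv-\eta\nabla_{W_2}F[\hat\rho_k](z+\beta_kv).
\end{equation}
The output $\rho_k$ is the position marginal of $\mu_k$. The \emph{restarted Nesterov method} uses the coefficients \eqref{eq:coef} in the order
\[
\beta_{2^j-1+n}=b_n,\qquad0\le n<2^j,\quad j=0,1,2,\dots
\]
It thus runs Nesterov epochs of sizes $T_j=2^j$. Geometric restart schedules are standard in convex optimization \cite{RA}, and this one depends on neither $s$ nor $\gamma$. \emph{Gradient descent} is the choice $\beta_k=0$. We regard it as a sequence of gradient epochs of the same sizes $T_j$.

\medskip\noindent\textbf{Particle Iteration.} If $\rho_0=\frac1N\sum_i\delta_{z_i}$, then \eqref{eq:algo} is an explicit update of $N$ positions and velocities. In the ReLU model it trains both layers of the network $\frac1N\sum_ia_i(w_i\cdot x)_+$.

\medskip
For every $\rho_0$ we have $\rho_k=(\id+\xi_k)_\#\rho_0$, where $\xi_{-1}=\xi_0=0$ and
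\begin{equation}\label{eq:lifted}
\hat\xi_k=\xi_k+\beta_k(\xi_k-\xi_{k-1}),\qquad\xi_{k+1}=\hat\xi_k-\eta J(\hat\xi_k)^*r(\hat\xi_k).
\end{equation}
We call $\xi_0,\hat\xi_0,\xi_1,\hat\xi_1,\dots$, in this order, the \emph{points} of the iteration. Unrolling \eqref{eq:lifted} shows that each point has the form
\begin{equation}\label{eq:weights}
-\eta\sum_lw_l\,J(\hat\xi_l)^*r(\hat\xi_l),\qquad w_l\ge0,
\end{equation}
where only earlier points occur. The weights from an epoch of size $T$ add up to at most $T^2$. Indeed, a momentum epoch contributes $T$ weights, each at most $T$, and a gradient epoch contributes $T^2$ weights, each at most $1$.

\subsection{Convergence Analysis}\label{sec:conv}

We first prove one estimate for arbitrary initial measures and deduce the measure-level rate. We then apply it to empirical measures, and finally prove the lower bounds.

\subsubsection{Convergence of the Phase-Space Iteration}

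\begin{definition}[Error profile]
Let $\gamma>0$. An \emph{error profile} of order $\gamma$ for $(f,\rho_0)$ is a nonincreasing function $e:[1,\infty)\to(0,\infty)$ such that $\lambda^\gamma e(\lambda)$ is nondecreasing and
\[
\|Q_\lambda(f-g_\pi)\|+\|Q_\lambda(\rho_0-\pi)\|_{-s}\le e(\lambda)\qquad\text{for all }\lambda\ge1 .
\]
\end{definition}

\begin{theorem}[Convergence frequency by frequency]\label{thm:main}
For every $\gamma>0$ there are $\delta_0,C>0$ with the following property. Let $f\in\V$, let $\rho_0$ be a probability measure on $\Omega$, and let $e$ be an error profile of order $\gamma$. Suppose that $K\ge1$ and
\begin{equation}\label{eq:Theta}
\Theta:=\int_1^\infty\min\{\lambda^p,K\}^2\,e(\lambda)\,d\lambda\le\delta_0 .
\end{equation}
\begin{enumerate}
\item[(i)] The restarted Nesterov method satisfies $F[\rho_k]\le C\,e(k^{1/p})^2$ for $1\le k\le K$.
\item[(ii)] Gradient descent satisfies $F[\rho_k]\le C\,e(k^{1/(2p)})^2$ for $1\le k\le K^2$.
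\end{enumerate}
\end{theorem}

\begin{theorem}[Measure-level convergence]\label{thm:measure}
Let $\gamma>2s-1$ and $\vartheta=(2s-1)/\gamma$. Put
\[
B=\|f-g_\pi\|_\gamma+\|\rho_0-\pi\|_{\gamma-s},\qquad B_0=\|f-g_\pi\|+\|\rho_0-\pi\|_{-s}\le B .
\]
There is $\delta>0$ such that, if $B_0^{1-\vartheta}B^\vartheta\le\delta$, the restarted Nesterov method satisfies
\[
F[\rho_k]\le CB^2k^{-2\gamma/(s-1)}\qquad\text{for all }k\ge1 .
\]
Under the same hypothesis, gradient descent satisfies $F[\rho_k]\le CB^2k^{-\gamma/(s-1)}$.
\end{theorem}

The proof combines two facts. First, an epoch of size $T$ acts on the residual like the linear filter $R_T(\eta\A_0)$, up to a small relative error. This alone is not enough, because the error could collect at high frequencies, where the filter has no effect. The second fact excludes this: the displacement is smooth, and changes the residual at frequency $\lambda$ by a relative amount of only about $T^2\lambda^{-2p}$. Splitting a map at a variable frequency is borrowed from Nash--Moser theory \cite{Mos}. Closing the estimate over a long block of scales follows the renormalization approach to parabolic equations \cite{BKL}.

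We need three lemmas. In the first two we assume $\Theta\le1$. We fix an integer $q>\gamma+s$ and write
\[
\zeta=\rho_0-\pi,\qquad[u]_a=\sup_{\lambda\ge1}\frac{\lambda^a\|Q_\lambda u\|}{e(\lambda)} .
\]
Since $\lambda e(\lambda)\le2^\gamma\int_\lambda^{2\lambda}e$ and $H^p\subset L^\infty$, applying \eqref{eq:layer} and \eqref{eq:low} to $D^{-s}\zeta$ and its projections gives
\begin{equation}\label{eq:zeta}
\begin{gathered}
\|P_\lambda\zeta\|_{q-1}\le C\lambda^{q+p}e(\lambda),\qquad
\|P_\lambda\zeta\|_\infty\le C\Theta\,(1+\lambda^{2p}K^{-2}),\\
\|Q_{K^{1/p}}\zeta\|_{-p}\le C\Theta K^{-2}.
\end{gathered}
\end{equation}

\begin{lemma}[High frequencies]\label{lem:tail}
For admissible $\xi$ and $\lambda\ge1$,
\begin{align}
\|Q_\lambda r(\xi)\|&\le C\Big(1+(\lambda^{-2p}+\Theta K^{-2})[\xi]_p\Big)e(\lambda),\label{eq:tail1}\\
[J(\xi)^*r]_p&\le C\big([r]_0+\|r\|_1[\xi]_p\big).\label{eq:tail2}
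\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:low},
\begin{equation}\label{eq:xisplit}
\|Q_\lambda\xi\|+\lambda^{-q}\|P_\lambda\xi\|_q\le C[\xi]_p\,\lambda^{-p}e(\lambda).
\end{equation}
Put $u=\pi+P_\lambda\zeta$ and decompose
\[
r(\xi)=(g_\pi-f)+G(\xi,Q_\lambda\zeta)+\big(G(\xi,u)-G(P_\lambda\xi,u)\big)+\big(G(P_\lambda\xi,u)-g_\pi\big).
\]
Apply $Q_\lambda$, and recall that $\|Q_\lambda h\|\le\lambda^{-a}\|h\|_a$ for $a\ge0$. The first two terms contribute $Ce(\lambda)$, by \eqref{c:b}. By \eqref{c:d}, \eqref{c:f} and \eqref{eq:zeta}, the last two contribute at most
\[
Ce(\lambda)+C(1+\Theta\lambda^{2p}K^{-2})\,\lambda^{-p}\big(\|Q_\lambda\xi\|+\lambda^{-q}\|P_\lambda\xi\|_q\big).
\]
With \eqref{eq:xisplit} this proves \eqref{eq:tail1}. Next, write
\[
J(\xi)^*r=J(\xi)^*Q_\lambda r+\big(J(\xi)^*-J(P_\lambda\xi)^*\big)P_\lambda r+J(P_\lambda\xi)^*P_\lambda r .
\]
Estimating the three terms by \eqref{c:a}, \eqref{c:c} and \eqref{c:e} gives
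\[
\|Q_\lambda J(\xi)^*r\|\le C\big(\lambda^{-p}\|Q_\lambda r\|+\lambda^{-q}\|P_\lambda r\|_{q-p}\big)+C\|r\|_1\big(\|Q_\lambda\xi\|+\lambda^{-q}\|P_\lambda\xi\|_q\big).
\]
Since $q-p>\gamma$, the bounds \eqref{eq:low} and \eqref{eq:xisplit} yield \eqref{eq:tail2}.
\end{proof}

\begin{lemma}[Variation of the linearization]\label{lem:jac}
For admissible $\xi,\xi'$, $\lambda\ge1$ and $r\in\V$,
\begin{align}
\|J(\xi)-J(\xi')\|&\le C\big(\lambda\|\xi-\xi'\|_{\rho_0}+\lambda^{-p}+\Theta^{1/2}K^{-1}\big),\label{eq:jac}\\
\big|\|J(\xi)^*r\|_{\rho_0}^2-\langle\A_0r,r\rangle\big|&\le C(\|\xi\|_s+\Theta)\big(\langle\A_0r,r\rangle+K^{-2}\|r\|^2\big).\label{eq:form}
\end{align}
If $\rho_0=\pi$, both hold without the terms containing $\Theta$.
\end{lemma}

\begin{proof}
Split $\zeta$ at frequency $K^{1/p}$. Since $H^p$ is an algebra, \eqref{eq:zeta} gives
\begin{equation}\label{eq:quad}
\Big|\int|v|^2d\zeta\Big|\le C\Theta\big(\|v\|^2+K^{-2}\|v\|_p^2\big).
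\end{equation}
For $v=J(\xi)^*r$, the bound \eqref{c:a} gives $\|v\|\le C\|r\|_{-p}$ and $\|v\|_p\le C\|r\|$. Together with \eqref{c:g} and \eqref{eq:elliptic}, this proves \eqref{eq:form}.

Applying \eqref{eq:quad} to $v=J(\xi)^*Q_\lambda r$ gives $\|v\|_{\rho_0}\le C(\lambda^{-p}+\Theta^{1/2}K^{-1})\|r\|$, and the same holds for $\xi'$. By \eqref{c:c}, $\|(J(\xi)^*-J(\xi')^*)P_\lambda r\|_{\rho_0}\le C\lambda\|r\|\|\xi-\xi'\|_{\rho_0}$. Adding these bounds proves \eqref{eq:jac}.
\end{proof}

\begin{lemma}[One epoch]\label{lem:epoch}
There is $\theta_0>0$ with the following property. Consider an epoch of size $T$ that starts at an admissible $\xi^0$, and put $r^0=r(\xi^0)$ and $J_0=J(\xi^0)$. Let $\mathcal B$ be the set of admissible $\xi$ with $\|\xi-\xi^0\|_{\rho_0}\le5\sqrt\eta\,T\|r^0\|$. Suppose that
\begin{equation}\label{eq:close}
\|J(\xi)-J_0\|\le\theta/T\quad\text{on }\mathcal B,\qquad\text{where }\theta\le\theta_0 .
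\end{equation}
Then, as long as the points of the epoch are admissible, they lie in $\mathcal B$ and their residuals have norm at most $3\|r^0\|$. If all of them are admissible, the final residual differs from $R_T(\eta J_0J_0^*)r^0$ by at most $C\theta\|r^0\|$.
\end{lemma}

\begin{proof}
Number the steps of the epoch by superscripts, and put $r^n=r(\xi^n)$, $v^n=\xi^n-\xi^{n-1}$ and $v^0=0$. Norms of vector fields in this proof are those of $L^2(\rho_0)$. Since $\mathcal B$ is convex,
\begin{equation}\label{eq:taylor}
\|r(\xi)-r(\xi')-J_0(\xi-\xi')\|\le(\theta/T)\|\xi-\xi'\|\qquad(\xi,\xi'\in\mathcal B).
\end{equation}

\emph{Momentum epoch.} Give $W^n=(r^n,v^n)$ the norm $|W^n|^2=\|r^n\|^2+\eta^{-1}\|v^n\|^2$. By \eqref{eq:energy}, the linear map
\[
\mathcal L_n(r,v)=(r+J_0v',v'),\qquad v'=b_nv-\eta J_0^*(r+b_nJ_0v),
\]
has norm at most one. Assume $|W^l|\le2\|r^0\|$ for $l\le n$. Then $\|r(\hat\xi^n)\|\le\sqrt2\,|W^n|\le3\|r^0\|$ and $\|v^{n+1}\|\le\frac52\sqrt\eta\,|W^n|$. Hence $\hat\xi^n$ and $\xi^{n+1}$ lie in $\mathcal B$. By \eqref{eq:close} and \eqref{eq:taylor},
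\[
|W^{n+1}-\mathcal L_nW^n|\le C(\theta/T)|W^n| .
\]
Thus $|W^{n+1}|\le(1+C\theta/T)^{n+1}\|r^0\|\le2\|r^0\|$, which closes the induction. Summing the $T$ errors gives the last claim.

\emph{Gradient epoch.} Put $E_n=\|r^n\|^2+\frac1{2\eta}\sum_{l\le n}\|v^l\|^2$ and assume $E_n\le4\|r^0\|^2$. Then $\sum_{l\le n+1}\|v^l\|^2\le12\eta\|r^0\|^2$, so $\xi^{n+1}\in\mathcal B$ by the Cauchy--Schwarz inequality. By \eqref{eq:energy},
\[
\|r^n+J(\xi^n)v^{n+1}\|^2\le\|r^n\|^2-\eta^{-1}\|v^{n+1}\|^2 .
\]
The vector on the left differs from $r^{n+1}$ by at most $2(\theta/T)\|v^{n+1}\|$. Young's inequality now gives $E_{n+1}\le(1+C\theta^2/T^2)E_n$, which closes the induction over $T^2$ steps. Furthermore,
\[
r^{n+1}=(1-\eta J_0J_0^*)r^n+J_0u_n+u_n',\qquad\|u_n\|\le C\frac\theta T\|r^0\|,\quad\|u_n'\|\le\frac\theta T\|v^{n+1}\| .
\]
The spectral theorem gives $\sum_{n\ge0}\eta\|J_0^*(1-\eta J_0J_0^*)^nh\|^2\le\|h\|^2$ for every $h$. By duality, the accumulated error is at most $C(\sum_n\|u_n\|^2)^{1/2}+\sum_n\|u_n'\|\le C\theta\|r^0\|$.
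\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat both methods at once, and consider only epochs with $T_j\le2K$. Let $r_j$ be the residual at the start of epoch $j$, and put $\lambda_j=T_j^{1/p}$ and $\epsilon_j=\int_{\lambda_j}^\infty e$. Summing a geometric series under the integral gives
\begin{equation}\label{eq:sum}
\sum_{j:\,T_j\le2K}T_j^2\epsilon_j\le6\Theta,\qquad\text{and also}\quad\lambda_je(\lambda_j)\le2^\gamma\epsilon_j .
\end{equation}
We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
\|r_i\|\le A\,e(\lambda_i)\qquad(0\le i\le j).
\end{equation}
The constant $A\ge1$ is chosen in Step 3, and $\delta_0$ is chosen last. Constants that depend on $A$ are written $C_A$. The case $j=0$ holds for large $A$, because $\|r_0\|\le Ce(1)$ by \eqref{c:b}. Assume \eqref{eq:ind}.

\medskip\noindent\emph{Step 1: bounds through epoch $j$.} We claim that there is $C_1$, independent of $A$, such that for small $\delta_0$ every point $\xi$ of an epoch $i\le j$ satisfies
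\begin{equation}\label{eq:boot}
\|\xi\|_s\le C_A\Theta\le c_0,\qquad[\xi]_p\le C_1AT_i^2,\qquad\|r(\xi)\|\le3\|r_i\| .
\end{equation}
We first check that Lemma~\ref{lem:epoch} applies to epoch $i$ whenever its starting point is admissible. Use \eqref{eq:jac} with $\lambda=\lambda_i\Theta^{-1/2}$. By \eqref{eq:sum}, \eqref{eq:ind} and $p>1/2$, condition \eqref{eq:close} holds with
\begin{equation}\label{eq:theta}
\theta=C\big(A\Theta^{-1/2}\lambda_iT_i^2e(\lambda_i)+\Theta^{p/2}+\Theta^{1/2}\big)\le CA\Theta^{1/4}.
\end{equation}

We prove \eqref{eq:boot} point by point. It is trivial for $\xi_0=0$. Let $r$ be the residual of a point of epoch $i$ that satisfies \eqref{eq:boot}, and let $m\ge1$. For $\lambda\le m\lambda_i$ we have $\|Q_\lambda r\|\le3Ae(\lambda_i)\le3Am^\gamma e(\lambda)$. For $\lambda\ge m\lambda_i$ we use \eqref{eq:tail1}. Together with \eqref{eq:layer}, this gives
\[
[r]_0\le CA\big(m^\gamma+C_1m^{-2p}+C_1\Theta\big),\qquad\|r\|_1\le C_A\epsilon_i .
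\]
Now let $\xi$ be a point of epoch $i$ all of whose predecessors satisfy \eqref{eq:boot}. Insert the last two bounds in \eqref{eq:weights}, and use \eqref{c:a} with $a=s$, \eqref{eq:tail2} and \eqref{eq:sum}. We obtain
\[
\|\xi\|_s\le C_A\sum_{l\le i}T_l^2\epsilon_l\le C_A\Theta,\qquad
[\xi]_p\le C_2T_i^2\big(Am^\gamma+AC_1m^{-2p}+C_A\Theta\big).
\]
The constant $C_2$ does not depend on $A$, $m$ or $C_1$. The first bound in \eqref{eq:boot} was used only through admissibility, so its constant does not grow along the induction.

Choose $m$ with $C_2m^{-2p}\le1/3$ and put $C_1=3C_2m^\gamma$. For small $\delta_0$, the first two bounds in \eqref{eq:boot} follow. In particular $\xi$ is admissible, and Lemma~\ref{lem:epoch} gives the third.

\medskip\noindent\emph{Step 2: each epoch is close to the reference filter.} Let $J_0$ be the Jacobian at the start of an epoch $i\le j$. By \eqref{eq:form}, \eqref{eq:boot} and $T_i\le2K$, the operators $\eta J_0J_0^*$ and $\eta\A_0$ on $\V$ satisfy the hypothesis of Proposition~\ref{prop:filter} with $\theta=C_A\Theta$. Combine that proposition with Lemma~\ref{lem:epoch} and \eqref{eq:theta}. For any given $\varepsilon>0$, if $\delta_0$ is small in terms of $\varepsilon$ and $A$, then
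\begin{equation}\label{eq:filter}
\|r_{i+1}-R_{T_i}(\eta\A_0)r_i\|\le\varepsilon\|r_i\|\qquad(0\le i\le j).
\end{equation}

\medskip\noindent\emph{Step 3: closing the induction.} Fix an integer $\ell$ with $2p\ell>\gamma+2p$, and let $n\ge2\ell$ be an integer. Suppose first that $j+1\ge n$. Put $i=j+1-n$, $\lambda=\lambda_{j+1}$ and $\mathcal P=\prod_{l=i}^jR_{T_l}(\eta\A_0)$. Each factor is a contraction, so \eqref{eq:filter} and \eqref{eq:ind} give
\[
\|r_{j+1}-\mathcal Pr_i\|\le n\varepsilon Ae(\lambda_i)\le n\varepsilon A\,2^{n\gamma/p}e(\lambda).
\]
By \eqref{eq:poly}, the product of the last $2\ell$ polynomials is at most $C(T_{j+1}^2t)^{-\ell}$ in absolute value. Hence \eqref{eq:elliptic} gives
\[
\|\mathcal Pr_i\|\le\|Q_\lambda r_i\|+C\lambda^{-2p\ell}\|P_\lambda r_i\|_{2p\ell}.
\]
By \eqref{eq:tail1} and \eqref{eq:boot}, we have for all $t\ge1$
\[
\|Q_tr_i\|\le h(t):=C\big(1+A\Theta+A(\lambda_i/t)^{2p}\big)e(t).
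\]
The function $t^{\gamma+2p}h(t)$ is nondecreasing, so \eqref{eq:low} gives $\|\mathcal Pr_i\|\le Ch(\lambda)$. Since $(\lambda_i/\lambda)^{2p}=4^{-n}$, we conclude that
\begin{equation}\label{eq:closing}
\|r_{j+1}\|\le\Big(C_3\big(1+A\Theta+A4^{-n}\big)+n\varepsilon A\,2^{n\gamma/p}\Big)e(\lambda_{j+1}),
\end{equation}
with $C_3$ independent of $n$ and $A$. If instead $j+1<n$, then \eqref{eq:boot} gives
\[
\|r_{j+1}\|\le3^n\|r_0\|\le C_43^n2^{n\gamma/p}e(\lambda_{j+1}).
\]

We now fix the constants in order. Choose $n$ with $C_34^{-n}\le1/4$. Choose $A\ge\max\{1,4C_3,C_43^n2^{n\gamma/p}\}$. Choose $\varepsilon$ with $n\varepsilon2^{n\gamma/p}\le1/4$. Finally choose $\delta_0$ small enough for Steps 1 and 2, with $C_3\delta_0\le1/4$. None of these choices depends on $j$, $K$ or the data. In both cases $\|r_{j+1}\|\le Ae(\lambda_{j+1})$, which completes the induction.

By \eqref{eq:boot}, every iterate of epoch $j$ has residual at most $3Ae(\lambda_j)$. Nesterov step $k$ lies in an epoch with $k/2\le T_j\le k$. Gradient step $k$ lies in an epoch with $\sqrt k/2\le T_j\le2\sqrt k$. Both statements follow.
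\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
The case $B=0$ is trivial. Otherwise $e(\lambda)=\min\{B_0,B\lambda^{-\gamma}\}$ is an error profile. Since $\gamma>2p+1$, we have $\Theta\le\int_0^\infty\lambda^{2p}\min\{B_0,B\lambda^{-\gamma}\}\,d\lambda=CB_0^{1-\vartheta}B^\vartheta$ for every $K$. Theorem~\ref{thm:main} therefore applies with every horizon.
\end{proof}

\subsubsection{Convergence of the Particle Representation}

Write $\rho_k^N$ for the iterates of the restarted Nesterov method started from $\rho_0^N=\frac1N\sum_i\delta_{z_i}$, with $z_i\in\Omega$.

\begin{theorem}[Particle convergence]\label{thm:particle}
Let $\gamma>2s-1$. There are $\delta,c,C>0$ such that the following holds whenever $B=\|f-g_\pi\|_\gamma\le\delta$ and $\tau\ge1$.
\begin{enumerate}
\item[(i)] If the $z_i$ are independent with law $\pi$, then with probability at least $1-\tau^{-4}$,
\[
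F[\rho_k^N]\le C\Big(B^2k^{-\frac{2\gamma}{s-1}}+\frac{\tau^2}N\,k^{-\frac{2s-d}{s-1}}\Big)
\qquad\text{for }1\le k\le c\,(N/\tau^2)^{\frac{s-1}{2s+d-2}} .
\]
\item[(ii)] Let $s'$ be the midpoint of $(d/2,p)$. If $\|\rho_0^N-\pi\|_{-a}\le\tau N^{-a/d}$ for $a\in\{s',s\}$, then
\[
F[\rho_k^N]\le C\Big(B^2k^{-\frac{2\gamma}{s-1}}+\tau^2N^{-\frac{2s}d}\Big)
\qquad\text{for }1\le k\le c\,\tau^{-1/2}N^{\frac{s-1}{2d}} .
\]
\end{enumerate}
For fixed $\tau$ and large $N$, the loss at the last of these steps is $O(N^{-1-\frac{2s-d}{2s+d-2}})$ in case (i). In case (ii) it is $O(N^{-2s/d})$, provided that $\gamma\ge2s$.
\end{theorem}

We call particles as in (ii) \emph{equidistributed}. They exist with $\tau$ independent of $N$. On the torus, for $N=n^d$, take the image of the regular grid under a smooth diffeomorphism that carries the volume to $\pi$. In the ReLU model, for even $N$, take both signs of $a$ over a spherical $t$-design of $N/2$ points with $t\asymp N^{1/d}$. Such designs exist \cite{BRV}, and their integration error on $H^a$ is $O(t^{-a})$ for each $a>d/2$ \cite{BH}.

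The proof does not compare the particles with a mean-field trajectory. The sampling error is part of the error profile, and the iteration removes its low frequencies together with those of the target.

\begin{proof}
(i) Fix $\lambda$ and put $Z_i=Q_\lambda D^{-s}(\delta_{z_i}-\pi)$. These are independent centered elements of $L^2(\Omega)$. The norm $\|Q_\lambda D^{-s}\delta_z\|$ does not depend on $z$, so counting eigenvalues gives $\|Z_i\|^2\le C\lambda^{d-2s}$. Since $\pi$ is bounded, $\mathbb E\langle Z_1,u\rangle^2\le C\lambda^{-2s}\|u\|^2$ for each $u$. Hence $\mathbb E\langle Z_1,Z_2\rangle^2\le C\lambda^{d-4s}$.

Put $S_\lambda=N^{-2}\sum_{i\ne l}\langle Z_i,Z_l\rangle$. Terms belonging to different unordered pairs are uncorrelated. Therefore
\[
\|Q_\lambda(\rho_0^N-\pi)\|_{-s}^2\le CN^{-1}\lambda^{d-2s}+S_\lambda,\qquad\mathbb ES_\lambda^2\le CN^{-2}\lambda^{d-4s}.
\]
By Chebyshev's inequality, $S_\lambda>C'\tau^2N^{-1}\lambda^{d-2s}$ has probability at most $C(C')^{-2}\tau^{-4}\lambda^{-d}$. Take $C'$ large, sum over dyadic $\lambda$, and use that the tails decrease in $\lambda$. With probability at least $1-\tau^{-4}$,
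\[
e(\lambda)=B\lambda^{-\gamma}+C\tau N^{-1/2}\lambda^{d/2-s}
\]
is an error profile. As $s-d/2>1$, we have $\Theta\le CB+C\tau N^{-1/2}K^{1+d/(2p)}$. This is at most $\delta_0$ when $K$ is the stated horizon and $\delta,c$ are small. Theorem~\ref{thm:main} gives the claim.

(ii) With $h=N^{-1/d}$, the function
\[
e(\lambda)=B\lambda^{-\gamma}+\tau h^s\min\{1,(h\lambda)^{s'-s}\}
\]
is an error profile. As $s-s'>1$, we have $\Theta\le CB+C\tau h^pK^2$, and Theorem~\ref{thm:main} applies again.

The final statement follows by inserting the two horizons. In (i) the first term is then the smaller one, because $\gamma>2s-1$. In (ii) the first term is $O(N^{-\gamma/d})$.
\end{proof}

\subsubsection{Sharpness of the Rates}

\begin{theorem}[Lower bounds]\label{thm:sharp}
Let $\gamma>2s-1$.
\begin{enumerate}
\item[(i)] There is $\delta>0$ with the following property. Let $\rho_0=\pi$, $0<B\le\delta$ and $c_1>0$, and suppose that
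\[
c_1B\lambda^{-\gamma}\le\|Q_\lambda(f-g_\pi)\|\le B\lambda^{-\gamma}\qquad(\lambda\ge1).
\]
Then $F[\rho_k]\asymp B^2k^{-2\gamma/(s-1)}$ for the restarted Nesterov method, and $F[\rho_k]\asymp B^2k^{-\gamma/(s-1)}$ for gradient descent. The lower constants depend also on $c_1$.
\item[(ii)] Let $\rho_0=\pi$ and $B>0$. For every large $k$ there is $f\in\V$ with $\|f-g_\pi\|_\gamma=B$ such that \eqref{eq:algo} gives $F[\rho_k]\ge cB^2k^{-2\gamma/(s-1)}$ for every choice of $\beta_0,\dots,\beta_{k-1}\in[0,1]$.
\item[(iii)] Let $f\in\V\cap H^\gamma$, and assume in the ReLU model that $f$ is not linear. There is $c_f>0$ such that $F[\rho]\ge c_fN^{-2s/d}$ for every probability measure $\rho$ supported on at most $N$ points.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) hold because the iteration needs about $\lambda^p$ momentum steps to affect frequency $\lambda$. Part (iii) is the classical bump-function argument from numerical integration.

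\begin{proof}
When $\rho_0=\pi$, the estimates \eqref{c:d} and \eqref{c:f} give, for admissible $\xi$ and $t\ge1$,
\begin{equation}\label{eq:speed}
\|Q_t(r(\xi)-r(0))\|\le Ct^{-p}\big(\|Q_t\xi\|+t^{-q}\|P_t\xi\|_q\big).
\end{equation}

(i) The upper bounds follow from Theorem~\ref{thm:main} with $e(\lambda)=B\lambda^{-\gamma}$. Let $\xi$ be an iterate of epoch $j$, and take $\lambda^p=mT_j$. By \eqref{eq:boot}, $[\xi]_p\le CT_j^2$. Then \eqref{eq:speed} and \eqref{eq:xisplit} give
\[
\|r(\xi)\|\ge\|Q_\lambda r(\xi)\|\ge(c_1-Cm^{-2})B\lambda^{-\gamma}.
\]
Choose $m$ large, and recall that $T_j\asymp k$ for the Nesterov method and $T_j\asymp\sqrt k$ for gradient descent.

(ii) Let $m$ be a large constant. Choose a unit eigenfunction $u\in\V$ of $D$ whose eigenvalue $\lambda$ satisfies $mk\le\lambda^p\le Cmk$. Put $\varepsilon=B\lambda^{-\gamma}$ and $f=g_\pi-\varepsilon u$. Then $r(0)=\varepsilon u$, and $\varepsilon\lambda^{2p+1}\to0$ as $k\to\infty$.

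Regard the $k$ steps as one momentum epoch. By \eqref{eq:jac}, condition \eqref{eq:close} holds with $\theta=C(\varepsilon\lambda k^2+m^{-1})\le\theta_0$. For $t>\lambda$, \eqref{eq:speed} gives $\|Q_tr(\xi)\|\le Ct^{-2p-1}\|\xi\|_s$. By \eqref{eq:layer},
\[
\|r(\xi)\|_1\le\lambda\|r(\xi)\|+C\lambda^{-2p}\|\xi\|_s .
\]
Suppose that all points so far satisfy $\|\xi\|_s\le\varepsilon\lambda^{2p+1}$. They are then admissible, so their residuals obey $\|r\|\le3\varepsilon$ by Lemma~\ref{lem:epoch}, and hence $\|r\|_1\le C\varepsilon\lambda$. By \eqref{eq:weights} and \eqref{c:a}, the next point satisfies $\|\xi\|_s\le Ck^2\varepsilon\lambda\le\varepsilon\lambda^{2p+1}$.

Thus all points are admissible, and Lemma~\ref{lem:epoch} gives $\|\xi_k\|\le Ck\varepsilon$. By \eqref{c:d},
\[
|\langle r(\xi_k)-r(0),u\rangle|\le C\lambda^{-p}k\varepsilon\le\varepsilon/2 .
\]
Hence $F[\rho_k]\ge\varepsilon^2/8$, as claimed.

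(iii) In the kernel model write $f=\Sm\nu$ with $\int\nu=1$. In the ReLU model write the even part of $f$ as $\Sm\nu$ with $\nu$ even. In both cases $\nu\in H^{\gamma-s}$ is continuous and nonzero. It is therefore bounded away from zero on some small ball.

Place $3N$ disjoint balls of radius comparable to $N^{-1/d}$ inside that ball. At least $N$ of them avoid all points $\pm\omega(z)$, where $z$ runs over the atoms of $\rho$. (ReLU atoms with $w=0$ contribute nothing and are ignored.) Let $\varphi$ be the sum of rescaled unit bumps on $N$ such balls, extended evenly in the ReLU model. Then $\|\varphi\|_s\le C_fN^{s/d}$ and $|\int\varphi\nu|\ge c_f$.

Choose $u\in\V$ with $\Sm u=\varphi$ in the ReLU model and $\Sm u=\varphi-\int\varphi$ in the kernel model. Then $\|u\|\le C\|\varphi\|_s$ and $\langle g_\rho-f,u\rangle=-\int\varphi\nu$. The Cauchy--Schwarz inequality finishes the proof.
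\end{proof}

\section{Examples}\label{sec:examples}

We now read the theorems in the two models. This section contains no numerical experiments.

\bigskip\noindent\textbf{Example 1: Neural Network Training.}
Let $f\in H^\gamma(\mathbb S^d)$ be the sum of an even and a linear function, with $\gamma>d+2$. Initialize the neurons at $\alpha(\pm1,w)$ with $w\in\mathbb S^d$, and use the step size $\alpha^{-2}$. The feature is homogeneous of degree two. After dividing the parameters by $\alpha$, this is the iteration \eqref{eq:algo} with $\eta=1$ and target $f/\alpha^2$, and the loss is multiplied by $\alpha^4$.

Theorems~\ref{thm:measure} and~\ref{thm:particle} therefore apply as soon as $\alpha^2\ge\|f\|_\gamma/\delta$. This condition involves neither the width nor the desired accuracy. Table~\ref{tab:relu} lists the resulting rates.

\begin{table}[ht]
\centering
\caption{Population loss of the two-layer ReLU network, up to constants that depend on $d$, $\gamma$, $\alpha$ and $\tau$. The third row holds with probability at least $1-\tau^{-4}$.}
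\label{tab:relu}
\vspace{0.2cm}
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Initial neurons}&\textbf{Loss at step $k$}&\textbf{Range}\\
\midrule
Gradient descent&infinite width&$k^{-2\gamma/(d+1)}$&all $k$\\
Restarted Nesterov&infinite width&$k^{-4\gamma/(d+1)}$&all $k$\\
Restarted Nesterov&$N$ independent&$k^{-4\gamma/(d+1)}+N^{-1}k^{-6/(d+1)}$&$k\le cN^{\frac{d+1}{4d+2}}$\\
Restarted Nesterov&$N$ equidistributed&$k^{-4\gamma/(d+1)}+N^{-1-3/d}$&$k\le cN^{\frac{d+1}{4d}}$\\
\bottomrule
\end{tabular}
\end{table}

The first row treats, in discrete time and for this initialization, the signed case raised in \cite[Remark 1.8]{CCCF}. It also removes the loss of one derivative in the rate $t^{-2(\gamma-1)/(d+1)}$ of \cite[Corollary 1.10]{CCCF}. At the end of its range, the third row gives the loss $O(N^{-1-3/(2d+1)})$. The fourth row reaches the optimal order $N^{-1-3/d}$ when $\gamma\ge d+3$.

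\bigskip\noindent\textbf{Example 2: Kernel Discrepancy.}
Let $F[\rho]=\frac12\|\rho-\nu\|_{\dot H^{-s}}^2$ on $\mathbb T^d$, with $s>1+d/2$ and $\nu$ a smooth positive density, and take $\pi=\nu$. Suppose that $\rho_0\in H^{\gamma'}$ with $\gamma'>s-1$, and that $F[\rho_0]$ is small in terms of $\nu$ and $\|\rho_0\|_{\gamma'}$. Theorem~\ref{thm:measure} gives
\[
F[\rho_k]=O\big(k^{-2(\gamma'+s)/(s-1)}\big).
\]
This exponent is twice the sharp one for the gradient flow in \cite[Theorem 1.4]{CCCF}. That theorem holds in the wider range $s>1$, $\gamma'>d/2$.

If the iteration starts from $N$ independent samples of $\nu$, Theorem~\ref{thm:particle}(i) applies with $B=0$. It produces an equal-weight quadrature rule whose squared worst-case error on the unit ball of $H^s$ is $O(N^{-1-\frac{2s-d}{2s+d-2}})$ in probability. The samples themselves give order $1/N$.

\bigskip
Several questions remain open. We have not proved convergence from distant data at a fixed initialization scale, and we have not tracked how the constants depend on $d$. The network is trained on the population loss, so the effect of finite training data is not covered. Finally, we reach the optimal order $N^{-2s/d}$ only from equidistributed particles. We do not know whether the Nesterov iteration also reaches it from independent ones.

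\end{document}
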